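# Complexity bounds for planning with variance and other nonlinear utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study planning in a known, tabular Markov decision process when the objective is a nonlinear function of a few expected returns. We prove that minimizing the variance of the return is NP-hard even if all transitions are fair coin tosses and the only reward is a final one in $\{-1,0,1\}$. This answers a question of Mannor and Tsitsiklis. We also show that the three long-run variance problems of Brázdil, Chatterjee, Forejt and Kučera are NP-complete. We then classify smooth utilities without critical points. Unless P = NP, accuracy $\epsilon$ is attainable in time polynomial in $\ln(1/\epsilon)$ exactly when the utility is quasi-concave. If its level sets have nonvanishing curvature and bend the wrong way in $\kappa$ directions, the optimal dependence on the accuracy is $\epsilon^{-\kappa/2+o(1)}$ under the Strong Exponential Time Hypothesis. The lower bounds come from realizing Yarotsky's sawtooth approximation of $x^2$ as a Bellman recursion.

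## 1 Introduction

Many objectives in reinforcement learning are nonlinear functions of several expectations. The oldest example is the variance $\mathbb EX^2-(\mathbb EX)^2$ of the reward, which underlies a large literature on risk-averse control (see, e.g., [6, 16, 17, 20, 21, 24]). Further examples arise in multi-objective learning, where a utility is applied to the vector of expected returns [15]. If the utility is concave, planning is a convex program over occupancy measures [8, 23]. Variance minimization is not of this kind, and its complexity has been only partly understood.

Mannor and Tsitsiklis [11] prove that minimizing the variance of the total reward is NP-hard. For general policies their reduction is from Subset Sum, and it needs exponentially large rewards. They obtain strong NP-hardness only for policies that cannot see the reward collected so far. They leave two questions open. Is there a pseudopolynomial algorithm deciding whether some policy has variance below a given threshold? Can one efficiently approximate the least variance under a mean constraint, or the largest mean under a variance constraint?

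Brázdil et al. [3] consider three notions of long-run variance. They place one of the resulting decision problems in PSPACE and two in NP, and ask for their exact complexity.

In this paper we answer these questions with an idea from the approximation theory of neural networks. Yarotsky [22], using the sawtooth functions of Telgarsky [18], showed that $n$ successive foldings of a segment give a piecewise linear approximation of $x^2$ with $2^n$ pieces and error of order $4^{-n}$. We construct a decision process with four states per stage whose Bellman equation performs these foldings. Its value function then cancels the term $(\mathbb EX)^2$ at $2^n$ points, which we use to encode truth assignments. The relation between $2^n$ pieces and error $4^{-n}$ is what makes the resulting bounds tight.

Section 2 describes the model and two curvature counts $\kappa\le\bar\kappa$ of a utility.

Section 3 contains upper bounds, obtained by standard methods.

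- In Subsection 3.1 we optimize a quasi-concave utility in time polynomial in $\ln(1/\epsilon)$ (Theorem 1).
- In Subsection 3.2 we optimize a general utility by solving $O(\epsilon^{-\bar\kappa/2})$ convex programs (Theorem 2). The same argument approximates the least variance under a mean constraint (Proposition 2).

Section 4 contains the lower bounds, which are our main results.

- In Subsections 4.1 and 4.2 we construct the folding process, show that it tolerates polynomial perturbations of the square, and use it to encode Boolean formulas.
- In Subsection 4.3 we show that variance minimization is strongly NP-hard, and that the largest mean under a variance constraint is NP-hard to approximate within a constant (Theorem 3).
- In Subsection 4.4 we show that all three problems of [3] are NP-complete (Theorem 4).
- In Subsection 4.5 we prove NP-hardness for every utility that is not quasi-concave, with the conditional lower bound $\kappa/2$ on the exponent of $1/\epsilon$ (Theorem 5).

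Section 5 compares the bounds.

Several earlier works are close to ours. Pardalos and Vavasis [12] prove that quadratic programming with one negative eigenvalue is NP-hard. There the reduction may choose any polytope, whereas we must use occupancy polytopes. Ben-Tal and Nemirovski [2] use folding to approximate a disc by a small linear program. Hundrieser, Kong and Schmidt-Hieber [9] show that maxima and nonnegative linear combinations suffice to approximate $x^2$, and higher monomials, exponentially well. Part a) of our Proposition 3 is a stochastic counterpart of their result for $x^2$. To our knowledge, the stability statement in part b) and the lower bounds stated above are new.

## 2 The planning model

Except in Subsection 4.4, a Markov decision process (MDP) $M$ has a finite acyclic transition graph, an initial state and rational transition probabilities. We write $|M|$ for its bit length. Policies may be randomized and may depend on the whole history.

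Each terminal state carries a rational payoff vector in $Q=[-1,1]^d$. We denote by $P(M)\subset Q$ the set of expected payoffs of all policies. It is a linear image of the polytope of occupancy measures. This polytope has a description of polynomial size, and each of its points is readily converted to a policy [1]. Our upper bounds use only this description, so they apply equally to expected cumulative returns.

A *utility* is a fixed function $F$ such that:

1. $F$ is $C^\infty$ in a neighborhood of $Q$;
2. $\nabla F\ne0$ on $Q$;
3. at rational points of the neighborhood, $F$ can be evaluated to $b$ binary digits in time polynomial in $b$ and the length of the point.

By finite differences, derivatives of any fixed order can then also be evaluated in polynomial time.

The *planning problem* for $F$ is to compute $\max_{P(M)}F$ with error at most $\epsilon$, given $M$ and $\epsilon\in(0,\frac12)$. We say that it *admits the exponent* $a\ge 0$ if it can be solved in time $\epsilon^{-a}\operatorname{poly}(|M|,\ln(1/\epsilon))$. Constants may depend on $F$ and $d$.

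Some lower bounds assume the Strong Exponential Time Hypothesis (SETH) [10]: for every $\delta>0$ there is $\ell$ such that $\ell$-SAT with $N$ variables cannot be decided in time $O(2^{(1-\delta)N})$.

Restrict the quadratic form $\nabla^2F(x)$ to the hyperplane $\nabla F(x)^\perp$. Let $\kappa(x)$ be the number of its positive eigenvalues and $\bar\kappa(x)$ the number of its nonnegative eigenvalues. Put
$$\kappa=\max_{x\in Q}\kappa(x),\qquad \bar\kappa=\max_{x\in Q}\bar\kappa(x).$$
Thus $\kappa\le\bar\kappa\le d-1$, and $\kappa=\bar\kappa$ if the level sets have nonvanishing Gaussian curvature. For example, the negative variance $F(u,v)=u^2-v$ has $\kappa=\bar\kappa=1$.

**Proposition 1.** *A utility is quasi-concave on $Q$ (has convex superlevel sets) if and only if $\kappa=0$.*

*Proof.* Crouzeix [4] shows that a $C^2$ function with nonvanishing gradient on an open convex set is quasi-concave if and only if its Hessian is negative semidefinite on $\nabla F^\perp$ at every point. Apply this to the interior of $Q$. Both properties extend to the boundary by continuity. ∎

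## 3 Upper bounds

### 3.1 Fast planning with quasi-concave utilities

**Theorem 1.** *If $\kappa=0$, the planning problem admits the exponent $0$.*

This follows from Proposition 1 and the next lemma.

**Lemma 1.** *Fix a full-dimensional rational box $R$ and constants $c,C>0$. Let $H$ be a $C^1$ function on $R$ such that $|\nabla H|\le C$ and $H,\nabla H$ can be evaluated in polynomial time. Suppose that $H$ is either concave, or quasi-concave with $|\nabla H|\ge c$. Given a nonempty $P\subset R$ as a linear image of a rational polytope, one can find an $\epsilon$-maximizer of $H$ on $P$ in time polynomial in the input length and $\ln(1/\epsilon)$.*

*Proof.* The concave case reduces to the other one by considering $H(z)+t$ on $R\times[0,1]$ and the set $P\times\{0\}$. So assume that $H$ is quasi-concave and $|\nabla H|\ge c$.

Let $z^*$ maximize $H$ on $P$, and put $P'=(1-\epsilon)P+\epsilon R$. The subset $(1-\epsilon)z^*+\epsilon R$ of $P'$ contains a ball $B_2$ of radius $2r$, where $r=\Theta(\epsilon)$. On this ball $H\ge H(z^*)-C_1\epsilon$, with $C_1=C\operatorname{diam}R$. Let $B_1$ be the concentric ball of radius $r$.

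Run the central-cut ellipsoid method [7, Chapter 3], starting from a ball containing $R$. If the current center $x$ is outside $P'$, linear programming gives a separating hyperplane. Otherwise, record $x$ and keep the half-space $g\cdot(z-x)\ge0$, where $g$ approximates $\nabla F$'s counterpart $\nabla H(x)$ within $cr/(2\operatorname{diam}R)$.

Suppose that a recorded point has $H(x)\le H(z^*)-C_1\epsilon$. By quasi-concavity, $\nabla H(x)\cdot(z-x)\ge0$ on $B_2$. This expression is then at least $cr$ on $B_1$, so the cut retains $B_1$. After $O(\ln(1/\epsilon))$ steps the ellipsoid has smaller volume than $B_1$. Hence some recorded point has $H(x)>H(z^*)-C_1\epsilon$.

Take a recorded point that is best up to $\epsilon$, and write it as $(1-\epsilon)z+\epsilon z'$ with $z\in P$ and $z'\in R$. Then $H(z)\ge H(z^*)-O(\epsilon)$, and it remains to rescale $\epsilon$. ∎

### 3.2 Grid search for general utilities

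We now search over a grid in the non-concave directions, as Vavasis [19] does for indefinite quadratic programs.

**Theorem 2.** *For any utility, the planning problem admits the exponent $\bar\kappa/2$.*

*Proof.* Fix $x\in Q$. There is a $\bar\kappa\times d$ matrix $A_0$ such that $\nabla^2F(x)$ is negative definite on $\ker A_0\cap\nabla F(x)^\perp$. By compactness of the unit sphere, for a large integer $\nu$ we have, at $x$,
$$\nabla^2F-\nu\big(\nabla F\,\nabla F^\top+A_0^\top A_0\big)\prec0 .$$
The function $G=-e^{-\nu F}/\nu$ has Hessian $e^{-\nu F}(\nabla^2F-\nu\nabla F\nabla F^\top)$. Hence $\nabla^2G(x)-2A^\top A\prec0$ for a suitable multiple $A$ of $A_0$. The inequality persists for a nearby rational matrix $A$ and on a small rational box around $x$. We can therefore cover $Q$ by finitely many fixed boxes $R\subset Q$, each with its own $G$ and $A$.

Consider a box that meets $P(M)$. For every $y$, the function $G(z)-|Az-y|^2$ is concave on $R$. Maximize it over $P(M)\cap R$ by Lemma 1, for each $y$ in a $\sqrt\epsilon$-net of the bounded set $AR\subset\mathbb R^{\bar\kappa}$. The net has $O(\epsilon^{-\bar\kappa/2})$ points.

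If $z^*$ maximizes $G$ on $P(M)\cap R$, the net point closest to $Az^*$ yields a point $z$ with $G(z)\ge G(z^*)-2\epsilon$. Since $G$ is an increasing function of $F$ with derivative bounded away from zero, $F(z)\ge F(z^*)-O(\epsilon)$. We output the best value of $F$ over all boxes and net points, after rescaling $\epsilon$. ∎

In the setting of [11], the horizon is $T$, the rewards are integers bounded in absolute value by $K$, and $X$ is their sum. Define
$$V^*(\lambda)=\min\{\operatorname{Var}_\pi X:\ \mathbb E_\pi X\ge\lambda\},\qquad \Lambda^*(b)=\max\{\mathbb E_\pi X:\ \operatorname{Var}_\pi X\le b\}.$$

**Proposition 2.** *$V^*(\lambda)$ can be computed with error $\epsilon$ in time $\epsilon^{-1/2}$ times a polynomial in the input length, $K$, $T$ and $\ln(1/\epsilon)$.*

*Proof.* Add the accumulated reward to the state, as in [11]. For fixed $y$, minimizing $\mathbb E(X-y)^2=\operatorname{Var}X+(\mathbb EX-y)^2$ subject to $\mathbb EX\ge\lambda$ is then a linear program. Take the least value over a $\sqrt\epsilon$-net of $[-KT,KT]$. ∎

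## 4 Lower bounds

### 4.1 Squaring with a controlled coin process

If two coins with values $\pm1$ are independent and have mean $u$, their product has mean $u^2$. We will let a controller choose among exponentially many values of $u$. The difficulty is that the controller sees the coins and can correlate them. We will show that this gains it nothing.

Fix integers $k\ge1$ and $D\ge2$ and a number $\gamma\in[0,\frac14]$, and put $\rho=(1-\gamma)/2$. The state of the *coin process* is an array $\xi\in\{\pm1\}^{D\times k}$. We denote its rows by $\xi_1,\dots,\xi_D$ and their average by $\bar\xi$. Initially the entries are independent fair signs.

At step $t=1,\dots,n$ the controller chooses $s\in\mathcal A_t=\prod_{j=1}^k\mathcal A_{tj}$, where each $\mathcal A_{tj}$ is a prescribed nonempty subset of $\{\pm1\}$. Each entry $\xi_{ij}$ is then independently replaced by
$$s_j\xi_{ij}\ \text{ with probability }\rho,\qquad s_j\ \text{ with probability }1-\rho .$$
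The new row $i$ has conditional mean $B_s\xi_i$, where $B_s$ is the affine map
$$(B_sx)_j=s_j(\rho x_j+1-\rho).$$

A *blind* policy plays a fixed sequence $\mathbf s=(s^1,\dots,s^n)$. Under it the final rows are independent, with common mean $u(\mathbf s)=B_{s^n}\cdots B_{s^1}0$. Let $S_n$ be the set of these means over the allowed sequences, with $S_0=\{0\}$. Induction on $n\ge1$ gives
$$\gamma+\rho^n\le|u(\mathbf s)_j|\le1-\rho^n,\qquad |u(\mathbf s)-u(\mathbf s')|\ge2\rho^n\quad\text{for }\mathbf s\ne\mathbf s'. \tag{1}$$
For the second claim, note that different last actions give opposite signs in some coordinate, while equal last actions multiply the previous distance by $\rho$.

We need the polar form, or blossom, of a polynomial $q$ of degree at most $D$ on $\mathbb R^k$ (see [13]). This is the unique function $\widehat q(\xi_1,\dots,\xi_D)$ that is symmetric, is affine in each row, and satisfies $\widehat q(x,\dots,x)=q(x)$. For a monomial $x_{j_1}\cdots x_{j_h}$ it is the average of $\xi_{i_1j_1}\cdots\xi_{i_hj_h}$ over distinct $i_1,\dots,i_h$. For affine $q$ it equals $q(\bar\xi)$.

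By uniqueness, taking polar forms commutes with affine substitutions. Since the rows are updated independently,
$$\mathbb E\big[\widehat q(\xi^{\rm new})\mid\xi,s\big]=\widehat{q\circ B_s}(\xi). \tag{2}$$
This is a probabilistic form of de Casteljau subdivision.

Let $r(x)=\sum_{2\le|\alpha|\le D}r_\alpha x^\alpha$ be a polynomial without constant and linear terms, and put $\|r\|=\sum_\alpha3^{|\alpha|}|r_\alpha|$. For $w\in\mathbb R^k$ define
$$q_{w,r}(x)=|x-w|^2+r(x-w),\qquad W_n(w,r)=\min_\pi\mathbb E_\pi\,\widehat q_{w,r}(\xi),$$
where $\xi$ is the state after $n$ steps and the minimum is over all policies.

**Proposition 3.**

*a) $W_n(w,0)=\operatorname{dist}(w,S_n)^2$ for all $w$.*

*b) If $\|w\|_\infty\le2$ and $\|r\|\le\gamma^2/8$, then $W_n(w,r)\ge\frac12\operatorname{dist}(w,S_n)^2$.*

*Proof.* We analyze the last step and use induction on $n$. Define $s^*\in\mathcal A_n$ by $s^*_j=\operatorname{sign}w_j$ in the coordinates where both signs are allowed, with $\operatorname{sign}0=1$. The other coordinates are forced. We have
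$$|B_sx-w|^2=\sum_j\Big((\rho x_j+1-\rho)^2+w_j^2-2s_jw_j(\rho x_j+1-\rho)\Big), \tag{3}$$
and $\rho x_j+1-\rho\ge\gamma$ for $x\in[-1,1]^k$. So $s^*$ minimizes (3) for all such $x$. Setting $w'=B_{s^*}^{-1}w$, we obtain
$$\operatorname{dist}(w,S_n)=\rho\operatorname{dist}(w',S_{n-1}). \tag{4}$$
The only term of (3) that depends on $s$ is affine in $x$, so its polar form is its value at $\bar\xi$. Hence, in every state $\xi$ and for every $s\in\mathcal A_n$,
$$\widehat{q_{w,0}\circ B_s}(\xi)-\widehat{q_{w,0}\circ B_{s^*}}(\xi)\ge4\gamma\sum_{j:\,s_j\ne s_j^*}|w_j|. \tag{5}$$
Finally, $(B_{s^*}x-w)_j=\rho s_j^*(x_j-w_j')$, and therefore
$$q_{w,r}\circ B_{s^*}=\rho^2q_{w',r'},\qquad r'_\alpha=\pm\rho^{|\alpha|-2}r_\alpha,\qquad\|r'\|\le\|r\|. \tag{6}$$

a) The initial rows are independent with mean zero, so $W_0(w,0)=|w|^2$. For $n\ge1$, (2) and (5) show that $s^*$ is an optimal last action in every state. Then (6) gives $W_n(w,0)=\rho^2W_{n-1}(w',0)$, and the claim follows from (4).

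b) For $n=0$ we have $W_0(w,r)=|w|^2+r(-w)$. The claim holds because
$$|r(-w)|\le\sum_\alpha2^{|\alpha|-2}|r_\alpha|\,|w|^2\le\tfrac12|w|^2.$$

Let $n\ge1$. All entries of $\xi_i-w$ are at most 3 in absolute value, so in every state
$$|\widehat q_{w,r}(\xi)-\widehat q_{w,0}(\xi)|\le\|r\|\le\gamma^2/8. \tag{7}$$
There are two cases.

1. $\operatorname{dist}(w,S_n)\ge\gamma/2$. By part a) and (7),
$$W_n(w,r)\ge\operatorname{dist}(w,S_n)^2-\gamma^2/8\ge\tfrac12\operatorname{dist}(w,S_n)^2 .$$
2. $\operatorname{dist}(w,S_n)<\gamma/2$. By (1), $|w_j|>\gamma/2$ for all $j$. A last action other than $s^*$ then loses at least $2\gamma^2$ in the quadratic part, by (5). It gains at most $\gamma^2/4$ in the perturbation, by (7). So $s^*$ is still optimal in every state, and $W_n(w,r)=\rho^2W_{n-1}(w',r')$. By (4), $\|w'\|_\infty\le1+\gamma/(2\rho)\le2$. The induction hypothesis and (4) give the claim. ∎

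To see the connection with [22], take $k=1$, $D=2$, $\gamma=0$ and allow all actions. The map $w\mapsto w'=2|w|-1$ is then the tent map, up to a change of coordinates, and $w^2=|w|-\frac14+\frac14w'^2$. If $w_0=w,w_1,\dots$ are its iterates, part a) reads
$$\max_\pi\mathbb E_\pi\big[2w\bar\xi-\xi_1\xi_2\big]=\sum_{t=0}^{n-1}\frac{|w_t|-1/4}{4^t}=w^2-\frac{w_n^2}{4^n}.$$
The optimal value is thus a truncated sawtooth series for the square. Taking $\gamma>0$ opens a small gap at each fold, and this gap protects the optimal action from perturbations.

### 4.2 Encoding a formula

Let $\Phi$ be a CNF formula with $m$ nonempty clauses and $nk$ variables, indexed by pairs $(t,j)$. We identify truth assignments with action sequences $\mathbf s$.

The process $M_\Phi$ begins by drawing a clause uniformly at random, after which the controller selects one of its literals. (A similar first stage appears in [11].) Then a coin process is run. In it, the sign $s^t_j$ corresponding to the selected literal is forced to make the literal true, and all other signs are free. For fixed $k$ and $D$, the number of states is polynomial in the size of $\Phi$.

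Let $\varphi(x)=|x|^2+p(x)$, where $p=\sum_\alpha p_\alpha x^\alpha$ has degree at most $D$ and
$$\sum_\alpha|p_\alpha|\le4^{-D}\gamma^2/8. \tag{8}$$
For a policy in $M_\Phi$, put $u=\mathbb E\bar\xi$ and $v=\mathbb E\widehat\varphi(\xi)$, where $\xi$ is the final array.

**Proposition 4.** *Every policy has $v\ge\varphi(u)$. If $\Phi$ is satisfiable, some policy has $v=\varphi(u)$. Otherwise, every policy has*
$$v\ge\varphi(u)+\frac{\rho^{2n}}{2m}.$$

*Proof.* If $\mathbf s$ satisfies $\Phi$, select a true literal in each clause and play $\mathbf s$ blindly. This gives $u=u(\mathbf s)$ and $v=\varphi(u(\mathbf s))$.

Now take any policy, and expand $\varphi$ around its mean $u\in[-1,1]^k$:
$$\varphi(x)-\varphi(u)-\nabla\varphi(u)\cdot(x-u)=q_{u,r}(x).$$
Here $r(y)$ consists of the terms of degree at least two in $p(u+y)$. By (8), $\|r\|\le\sum_\alpha4^{|\alpha|}|p_\alpha|\le\gamma^2/8$. Taking polar forms and expectations gives $v-\varphi(u)=\mathbb E\widehat q_{u,r}(\xi)$.

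Let $S_C$ be the set of points $u(\mathbf s)$ for which $\mathbf s$ satisfies the clause $C$. Condition on the clause and the literal, and apply Proposition 3b). This yields
$$v-\varphi(u)\ge\frac1{2m}\sum_C\operatorname{dist}(u,S_C)^2\ge0 .$$
By (1), at most one assignment has $|u(\mathbf s)-u|<\rho^n$. If $\Phi$ is unsatisfiable, choose a clause $C$ violated by this assignment, or any clause if there is no such assignment. Then $\operatorname{dist}(u,S_C)\ge\rho^n$. ∎

### 4.3 Variance of the total reward

Call an MDP *elementary* if it has at most two actions per state, its transition probabilities lie in $\{0,\frac12,1\}$, and its only reward is a final reward $X\in\{-1,0,1\}$.

**Theorem 3.** *The following hold for elementary MDPs.*

*a) Deciding whether some policy has $\operatorname{Var}X\le\frac12$ is NP-complete.*

*b) Computing $\Lambda^*(\frac12)$ with error $\frac18$ is NP-hard, even if a policy of zero variance is given.*

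*c) Under SETH, the least variance cannot be computed with error $\epsilon$ in time $\epsilon^{-a}\operatorname{poly}(|M|,\ln(1/\epsilon))$ for any $a<\frac12$.*

*Proof.* Use $M_\Phi$ with $k=1$, $D=2$, $\gamma=0$ and $\varphi(x)=x^2$. After the last step draw $X$ according to
$$\Pr(X=\pm1\mid\xi)=\frac14+\frac{\xi_1\xi_2}{128}\pm\frac{\xi_1+\xi_2}{32}, \tag{9}$$
and let $X=0$ with the remaining probability. Then $\mathbb EX=u/8$ and $\mathbb EX^2=\frac12+v/64$, so
$$\operatorname{Var}X=\frac12+\frac{v-u^2}{64}.$$
By Proposition 4, the least variance is $\frac12$ if $\Phi$ is satisfiable, and at least $\frac12+4^{-n}/(128m)$ otherwise.

To make the process elementary, repeat clauses until $m$ is a power of two, and draw the clause by fair tosses. Select the literal by a sequence of binary choices. All other probabilities are multiples of $1/128$, so each remaining transition can be replaced by seven fair tosses. Idle states make all trajectories equally long.

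a) Hardness follows from the reduction just given. Variance is a concave function of the occupancy measure, so its minimum is attained at a vertex of the occupancy polytope. This vertex is a certificate of polynomial length.

b) Add an initial choice between entering the above process and receiving $X=-1$ for certain. If $\Phi$ is satisfiable, then $\Lambda^*(\frac12)\ge-\frac18$.

Suppose that $\Phi$ is unsatisfiable. Consider a policy with variance at most $\frac12$ that enters with probability $\theta>0$. Conditionally on entering, it has mean $\mu\ge-\frac18$ and variance $\sigma^2>\frac12$, and
$$\operatorname{Var}X=\theta\sigma^2+\theta(1-\theta)(1+\mu)^2\le\tfrac12 .$$
This forces $\theta<1$ and $\theta(1+\mu)^2\le\frac12$. Consequently,
$$\mathbb EX=-1+\theta(1+\mu)\le-1+\frac1{2(1+\mu)}\le-\frac37 .$$
A policy with $\theta=0$ has mean $-1$. The values of $\Lambda^*(\frac12)$ in the two cases thus differ by more than $\frac14$.

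c) The accuracy $\epsilon=4^{-n}/(512m)$ suffices to decide $\Phi$. An algorithm with $a<\frac12$ would therefore decide $\ell$-SAT in time $2^{2an}\operatorname{poly}(n)$ for every $\ell$. ∎

Theorem 3 and Proposition 2 answer both questions of [11]. Unless P = NP, the decision problem has no pseudopolynomial algorithm, and neither does uniform approximation of $\Lambda^*$. Uniform approximation of $V^*$ is possible, and under SETH the exponent in Proposition 2 is optimal.

The construction also bounds the speed of a common local method, which alternates between the mean and the policy (see [21], and [24] for per-step rewards). For the objective $\mathbb EX-\operatorname{Var}X$, one iteration sets $y=\mathbb E_\pi X$ and then replaces $\pi$ by a maximizer of $\mathbb E[X-(X-y)^2]$.

**Proposition 5.** *There are an MDP with $O(n)$ states and an initial policy for which this method takes at least $2^n-1$ iterations, however ties are broken.*

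*Proof.* Take the unrestricted coin process with $k=1$, $D=2$, $\gamma=0$. Then $S_n$ is an arithmetic progression with $2^n$ terms and step $h=2^{1-n}$. Draw $X\in\{-1,0,1\}$ with conditional moments
$$\mathbb E[X\mid\xi]=\frac{\bar\xi}8,\qquad \mathbb E[X^2\mid\xi]=\frac12+\frac{\bar\xi}8+\frac{\xi_1\xi_2-2h\bar\xi}{64}.$$
For $y=w/8$, the policy update minimizes $(v-u^2)+(u-w-h)^2$. The first term is nonnegative by Proposition 3a). If $w+h\in S_n$, a blind policy makes both terms vanish, so every minimizer has $u=w+h$. Starting at the least point of $S_n$, the method visits all the others in turn. ∎

### 4.4 Long-run variance

We now allow cycles and an infinite sequence of rewards $R_1,R_2,\dots$. Following [3], let $\mathrm{mp}=\limsup_N\frac1N\sum_{i\le N}R_i$. The *global*, *local* and *hybrid* variances are, respectively,
$$\operatorname{Var}(\mathrm{mp}),\qquad\mathbb E\limsup_N\frac1N\sum_{i\le N}(R_i-\mathrm{mp})^2,\qquad\mathbb E\limsup_N\frac1N\sum_{i\le N}(R_i-\mathbb E\,\mathrm{mp})^2 .$$
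Given rationals $a$ and $b$, the *strategy existence problem* asks whether some policy has $\mathbb E\,\mathrm{mp}\le a$ and variance at most $b$.

**Theorem 4.** *The strategy existence problem is NP-complete for each of the three variances. Hardness holds with rewards in $\{-1,0,1\}$.*

*Proof.* We first prove hardness. Take $a=1$, so that the mean constraint is void. For the global variance, use the process of Theorem 3a) and repeat its final reward forever.

For the other two, use the process with lottery (9), without the conversion to fair tosses. Let its episodes have common length $T$, and restart it after each episode. The reward is $X$ once per episode and zero at the other steps. In (9), replace $128$ by $128T$.

Conditionally on the past, any policy produces in episode $i$ a pair $(u_i,v_i)$ achievable in $M_\Phi$. The average $(\tilde u_N,\tilde v_N)$ of the first $N$ pairs is also achievable, by convexity. By the strong law for bounded martingale differences, the empirical variance of the first $NT$ rewards is almost surely
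$$\frac1{2T}+\frac{\tilde v_N-\tilde u_N^2}{64T^2}+o(1).$$
The mean squared deviation from any number is at least the empirical variance. So if $\Phi$ is unsatisfiable, Proposition 4 shows that the local and hybrid variances both exceed $\frac1{2T}$. If $\Phi$ is satisfiable, repeating the policy with $v=u^2$ makes both equal to $\frac1{2T}$.

Membership in NP for the local and hybrid variances is proved in [3, Theorems 2 and 3]. For the global variance we use [3, Proposition 1]. It provides, in polynomial time, rational intervals $[\alpha_C,\beta_C]$ indexed by the maximal end components, and a rational polyhedron in the nonnegative orthant with a linear map to probability vectors $(y_C)$. The answer is positive if and only if some such vector and some $x_C\in[\alpha_C,\beta_C]$ satisfy
$$\sum_Cy_Cx_C\le a,\qquad\sum_Cy_Cx_C^2-\Big(\sum_Cy_Cx_C\Big)^2\le b. \tag{10}$$

Take a solution. As in [3], we may assume that each $x_C$ is the point of $[\alpha_C,\beta_C]$ closest to a common number $z$. Indeed, $z$ can be chosen to preserve the mean, and the replacement does not increase $\sum_Cy_C(x_C-z)^2$.

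Now fix the $x_C$. The vectors $y$ form a bounded set, so they are convex combinations of images of vertices of the polyhedron. Condition (10) involves only two linear functions of $y$. By Carathéodory's theorem, three vertices suffice.

The certificate consists of these vertices and the position of $z$ among the endpoints $\alpha_C,\beta_C$. What remains is a system of polynomial inequalities of bounded degree in $z$ and three weights. Such a system is decidable in polynomial time [14]. ∎

### 4.5 General utilities

**Theorem 5.** *Let $F$ be a utility with $\kappa\ge1$.*

*a) The planning problem, with $\epsilon$ written in binary, is NP-hard.*

*b) Under SETH, it admits no exponent $a<\kappa/2$.*

*Proof.* The idea is to place the set of Proposition 4 against a small piece of a level surface of $F$. Replacing this piece by a paraboloid would require it to be so small that the exponent would suffer. We therefore keep the piece comparatively large and use a Taylor polynomial of high degree. This is where Proposition 3b) is needed.

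Put $k=\kappa$. The condition $\kappa(x)\ge k$ is open, so it holds at a rational interior point $x_0$ of $Q$. Choose a rational vector $e$ with $\nabla F(x_0)\cdot e<0$. For a $d\times k$ matrix $E$, the equation
$$F(x_0+Ey+te)=F(x_0)$$
defines a smooth function $t=\psi(y)$ near the origin, with $\psi(0)=0$.

Suppose that the columns of $E$ form a basis of a subspace of $\nabla F(x_0)^\perp$ on which the Hessian is positive definite. Then
$$\nabla^2\psi(0)=\frac{E^\top\nabla^2F(x_0)E}{|\nabla F(x_0)\cdot e|}\succ0 .$$
Fix a nearby rational $E$ for which $\nabla^2\psi(0)$ is still positive definite. By the mean value theorem, there are constants $c_1,c_2>0$ such that, for small $y$ and $t$,
$$F(x_0+Ey+te)=F(x_0)-\theta\,(t-\psi(y)),\qquad \theta=\theta(y,t)\in[c_1,c_2]. \tag{11}$$
Bisection evaluates $\psi$ in polynomial time, and finite differences then give its Taylor coefficients.

Fix a rational $\beta>0$ and an integer $D$ with $\beta(D-1)\ge3$. Let $\Phi$ be an $\ell$-CNF formula, padded to have $nk$ variables. It has $m\le\operatorname{poly}(n)$ distinct clauses, and we may assume that $n$ is large. Set
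$$\gamma=1/n,\qquad\tau=2^{-\lceil\beta n\rceil}.$$
Compute the degree-$D$ Taylor polynomial of $\psi$ at $0$, with coefficients rounded to rationals within $\tau^{D+1}$. Write it as $g\cdot y+\psi_2(y)$, where $\psi_2$ has only terms of degree at least two. Compute a rational matrix $L$ within $\tau$ of $(\frac12\nabla^2\psi(0))^{-1/2}$, and define
$$\varphi(x)=\tau^{-2}\psi_2(\tau Lx).$$
The coefficients of $\varphi(x)-|x|^2$ are $O(\tau)$, so (8) holds for large $n$. Moreover, uniformly for $u\in[-1,1]^k$,
$$\psi(\tau Lu)=\tau g\cdot Lu+\tau^2\varphi(u)+O(\tau^{D+1}). \tag{12}$$

Give the final array $\xi$ of $M_\Phi$ the payoff
$$x_0+\tau EL\bar\xi+\big(\tau g\cdot L\bar\xi+\tau^2\widehat\varphi(\xi)\big)e .$$
These payoffs are within $O(\tau)$ of $x_0$, so they lie in $Q$. The whole MDP is constructed in polynomial time. By (11) and (12), a policy with the pair $(u,v)$ has utility
$$F(x_0)-\theta\Big(\tau^2\big(v-\varphi(u)\big)+O(\tau^{D+1})\Big).$$

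We have $\rho^{2n}=4^{-n}(1-1/n)^{2n}\ge4^{-n}/16$, while $\tau^{D-1}\le8^{-n}=o(4^{-n}/m)$. Put $\Delta=c_1\tau^24^{-n}/(64m)$. By Proposition 4, the optimum is at least $F(x_0)-o(\Delta)$ if $\Phi$ is satisfiable, and at most $F(x_0)-\Delta$ otherwise. Thus $\Phi$ is decided by planning with an accuracy $\epsilon$ of order $\Delta$, that is, with
$$\log_2(1/\epsilon)=2(1+\beta)n+O(\ln n).$$

Taking $\ell=3$ and $\beta=1$ proves a). For b), suppose that an exponent $a<k/2$ is admitted. Choose $\beta$ so that $\omega=2a(1+\beta)/k<1$. Then $\ell$-SAT with $N=nk$ variables is decidable in time $2^{\omega N}\operatorname{poly}(N)$. Since $\omega$ does not depend on $\ell$, this contradicts SETH. ∎

## 5 Discussion

**Quasi-concave vs. other utilities.** Theorems 1 and 5a) give a dichotomy. Unless P = NP, a utility can be optimized in time $\operatorname{poly}(|M|,\ln(1/\epsilon))$ if and only if it is quasi-concave.

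The lower bound is local, since the reduction uses only a small neighborhood of one point. Every pair $(u,v)$ with $|u|<v<1$ gives the first two moments of a reward in $\{-1,0,1\}$. The NP-hardness and the exponent bound $\frac12$ therefore hold with such rewards for the mean penalized by a fixed positive rational multiple of the variance or of the standard deviation, and also for the Sharpe ratio. In each case there is an open set on which the utility decreases in $v$ and its level curves are convex parabolas.

**Upper vs. lower bounds.** Under SETH, the optimal exponent is exactly $\kappa/2$ whenever $\kappa=0$ or $\kappa=\bar\kappa$. This covers every utility of two returns, and every utility in any fixed dimension whose level sets have nonvanishing curvature. For example, the utility $|u|^2-v$ with $u\in\mathbb R^k$, which expresses the total variance of a vector reward, has exponent $k/2$. If $1\le\kappa<\bar\kappa$, we have only shown that the exponent lies between $\kappa/2$ and $\bar\kappa/2$.

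**Penalties vs. constraints.** A variance objective can be optimized to any inverse-polynomial accuracy in polynomial time, so its hardness appears only at high precision. An exact variance constraint behaves differently. By Theorem 3b), it turns the exponentially small gap of the reduction into a constant gap in the attainable mean. The approximation scheme of [11] relaxes the constraint, and our result shows that some relaxation is necessary unless P = NP.

**Conclusion.** Etessami et al. [5] obtained two-objective MDPs with $n^{\Omega(\log n)}$ Pareto vertices from shortest path problems. Random transitions allow much more. Averaging and maximization together perform a fold, so the horizon of an MDP plays the role of depth in a network, and $n$ stages of four states trace a parabola through $2^n$ points. The same mechanism follows any smooth, strongly convex piece of a level surface closely enough to determine the cost of planning. Our instances rely on exact cancellations, and it remains open whether the hardness survives a small random perturbation of the transition probabilities.

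## References

[1] E. Altman. *Constrained Markov Decision Processes.* Chapman & Hall, 1999.

[2] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.* 26, 2001.

[3] T. Brázdil, K. Chatterjee, V. Forejt and A. Kučera. Trading performance for stability in Markov decision processes. *LICS*, 2013. arXiv:1305.4103.

[4] J.-P. Crouzeix. On second order conditions for quasiconvexity. *Math. Programming* 18, 1980.

[5] K. Etessami, M. Kwiatkowska, M. Vardi and M. Yannakakis. Multi-objective model checking of Markov decision processes. *Log. Methods Comput. Sci.* 4, 2008.

[6] J. Filar, L. Kallenberg and H.-M. Lee. Variance-penalized Markov decision processes. *Math. Oper. Res.* 14, 1989.

[7] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[8] E. Hazan, S. Kakade, K. Singh and A. Van Soest. Provably efficient maximum entropy exploration. *ICML*, 2019.

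[9] S. Hundrieser, I. Kong and J. Schmidt-Hieber. Hyper input convex neural networks for shape constrained learning and optimal transport. arXiv:2604.26942, 2026.

[10] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *J. Comput. System Sci.* 62, 2001.

[11] S. Mannor and J. Tsitsiklis. Mean-variance optimization in Markov decision processes. *ICML*, 2011. arXiv:1104.5601.

[12] P. Pardalos and S. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *J. Global Optim.* 1, 1991.

[13] L. Ramshaw. Blossoms are polar forms. *Comput. Aided Geom. Design* 6, 1989.

[14] J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. *J. Symbolic Comput.* 13, 1992.

[15] D. Roijers, P. Vamplew, S. Whiteson and R. Dazeley. A survey of multi-objective sequential decision-making. *J. Artificial Intelligence Res.* 48, 2013.

[16] M. Sobel. The variance of discounted Markov decision processes. *J. Appl. Probab.* 19, 1982.

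[17] A. Tamar, D. Di Castro and S. Mannor. Policy gradients with variance related risk criteria. *ICML*, 2012.

[18] M. Telgarsky. Representation benefits of deep feedforward networks. arXiv:1509.08101, 2015.

[19] S. Vavasis. Approximation algorithms for indefinite quadratic programming. *Math. Programming* 57, 1992.

[20] L. Xia and S. Ma. Global algorithms for mean-variance optimization in Markov decision processes. arXiv:2302.13710, 2023.

[21] L. Xia and Z. Yu. Mean-variance optimization and algorithm for finite-horizon Markov decision processes. arXiv:2507.22327, 2025.

[22] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017. arXiv:1610.01145.

[23] T. Zahavy, B. O'Donoghue, G. Desjardins and S. Singh. Reward is enough for convex MDPs. *NeurIPS*, 2021.

[24] S. Zhang, B. Liu and S. Whiteson. Mean-variance policy iteration for risk-averse reinforcement learning. *AAAI*, 2021.
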